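# Self-Calibrating Multiscale Strips, Muckenhoupt Noise Levels and the Limits of Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Summary.** We study outlier detection around an unknown curve in $\mathbb R^D$ when the noise level is an arbitrary Muckenhoupt weight, the noise law is unknown and there is no clean sample. We assume a uniform scalar covariate, symmetric unimodal noise with regularly decaying tails, and local outlier frequency at most $1/5$. Bounds on the weight's characteristic, the tail decay and the curve's local oscillation are given. We construct a multiscale strip that controls the false discovery proportion in finite samples. It makes at most a constant times as many errors as the best strip of its family chosen with knowledge of the labels, when that strip is charged for a margin and for its number of cells. For a constant outlier frequency $\varepsilon$ with $N\varepsilon\to\infty$, and a fixed noise law, we prove matching lower bounds. With light tails and an almost everywhere continuous weight, the detection boundary is within any prescribed factor above one of the boundary for a known null. Over the $A_p$ weights of characteristic at most $K$ it has order $\varepsilon^{-1/r}$, where $r$ is the sharp reverse Hölder exponent and the noise is assumed to have $r$ moments. Over doubling weights no outlier size suffices.

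*Keywords:* Outlier detection, False discovery rate, Muckenhoupt weights, Multiscale analysis

## 1. Introduction

The Multiscale Strip Construction, or MSC (Lerman et al., 2007), fits a curve and a local standard deviation to contaminated data. It converts the standardized residuals into Gaussian $p$-values and applies the procedure of Benjamini and Hochberg (1995). Lerman, McQuown and Mishra (manuscript) extended it to vector responses and studied its influence function. They asked how fine a scale such a construction can reach in the presence of large local variances, and they singled out the model in which the standard deviation $S$ is a general $A_p$ weight.

Such a weight can be unbounded on every interval, and it can vary at scales far below the spacing of the sample. A large residual may therefore come from an outlier or from an invisible peak of $S$. In this paper we determine when the two can be told apart, assuming a uniform design and the noise conditions of Section 2.1. We use a modified construction and do not analyze the original stopping rule. Our lower bounds apply to every method.

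The idea is that the peaks of a Muckenhoupt weight must have shoulders. Consequently, the number of inliers outside a strip is controlled by the number of observations in a layer just inside its boundary, and the latter can be counted.

The main result (Theorem 3.1) turns this into a procedure that controls the false discovery proportion and competes with strips chosen using the true labels. Theorem 3.2 gives a detection boundary for each individual weight and shows that it is minimax over rearrangements of that weight. Theorems 3.3 and 3.4 find the boundary for almost everywhere continuous weights and for the class $A_p(K)$. Regarding scales, the strip follows the local median of $S$ on intervals with about $\log^2N$ observations. Its calibration can change between cells that contain, on average, a bounded number of outliers.

Earlier guarantees for an unknown null use other information. The empirical null of Efron (2004) is Gaussian. For a Gaussian null with unknown mean and variance, Roquain and Verzelen (2022) determined when the oracle procedure can be mimicked. Their requirement is stricter than ours, which allows a margin and a constant factor. Arias-Castro and Chen (2017) obtained first-order optimality for an unknown symmetric null, with a known center and one-sided alternatives. Conformal methods (Bates et al., 2023; Wu et al., 2024) use a clean sample. Local standardization, as in Lee and Mykland (2008), uses continuity of the noise level. We know of no earlier guarantee for two-sided outliers with an unknown noise law, a rough noise level and no clean data.

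Several ingredients are borrowed. Judging outliers by a gap goes back at least to Dixon (1950). Barber and Candès (2015) estimate false discoveries by a count in another region, and Katsevich and Ramdas (2020) make such bounds simultaneous. Tail-ratio conditions for $p$-values appear in Zhao et al. (2019). Our initial fit is a version of least median of squares (Rousseeuw, 1984), and the tree optimization is that of dyadic CART (Donoho, 1997). The sharp exponent for $A_p$ weights is due to Korenovskii (1992); see also Vasyunin (2004) and Reznikov (2013). Our extremal weights use the homogenization idea of Stolyarov and Zatitskiy (2021).

Section 2 describes the method and Section 3 states its properties. Section 4 gives examples and Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Description of the Self-Calibrating Strip

### 2.1. The model and the parameters

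We observe i.i.d. pairs $(X_i,Y_i)\in[0,1)\times\mathbb R^D$, $i\le N$, with $X_i$ uniform. Given $X=x$, an observation is an *outlier* with probability $\varepsilon(x)\le1/5$. Its response then has an arbitrary law, which may depend on $x$. Otherwise it is an *inlier*, and
$$Y=\mathbf C(X)+S(X)Z .$$
The functions $\mathbf C$, $S>0$ and $\varepsilon$ are unknown, as is the conditional law of $Z$ given $X$.

Write $\langle f\rangle_I$ for the average of $f$ over an interval $I$. Let $\ell$ be the power of two in $[\log^2N/N,\,2\log^2N/N)$, and call the dyadic intervals of length $\ell$ *blocks*. We assume the following, with known $B>0$, $\Lambda_0>1$ and $b\ge0$.

**(A1)** $\|\log S\|_*:=\sup_I\langle|\log S-\langle\log S\rangle_I|\rangle_I\le B$.

**(A2)** For every $x$, the conditional law of $Z$ has a density, is symmetric under $Z\mapsto-Z$, and satisfies
$$P(\|Z\|>1\mid x)=\tfrac12,\qquad P(\|Z\|>\Lambda_0u\mid x)\le\tfrac14P(\|Z\|>u\mid x)\quad(u\ge1).$$

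**(A3)** This density is nonincreasing along rays from the origin.

**(A4)** $\|\mathbf C(x)-\mathbf C(x')\|\le b$ whenever $x$ and $x'$ lie in the same block.

For $1<p<\infty$ put $s=1/(p-1)$. The class $A_p(K)$ consists of the weights with $\langle S\rangle_I\langle S^{-s}\rangle_I^{1/s}\le K$ for every $I$. For these weights Jensen's inequality gives $\langle e^{\log S-\langle\log S\rangle_I}\rangle_I\le K$, so (A1) holds with $B=2K$. Conversely, (A1) implies that a positive power of $S$ is an $A_2$ weight (Stein, 1993, Chapter V).

After normalization, (A2) and (A3) hold for multivariate Student and Cauchy laws. They hold with $\Lambda_0=5$ for every symmetric log-concave density. This follows from the inequality $\mu((tA)^c)\le\mu(A^c)^{(t+1)/2}$, valid for log-concave $\mu$, symmetric convex $A$ and $t\ge1$ (Lovász and Simonovits, 1993).

The user chooses a level $q\in(0,1/2]$, a failure probability $\delta\in(0,1)$ and a margin $\theta>1$. The algorithm uses the constants
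$$\Lambda_1=e^{34B},\qquad\Lambda=\Lambda_0\Lambda_1,\qquad a=\frac25\min\Big\{1,\frac{\theta^{D/2}-1}{\Lambda^D-1}\Big\},$$
$$\kappa=\frac4a\log\frac{72}{a^2},\qquad t_0=2\theta\Big(\Lambda^2+\frac1{\sqrt\theta-1}\Big).$$
If $\theta\ge\Lambda^2$, then (A3) is never used and none of these constants depends on $D$.

### 2.2. Formation of local centers and scales

The algorithm splits the sample into two halves. It trains on one and tests the other, and then exchanges their roles.

In each block, it finds the smallest closed ball that is centered at one of the block's training responses and contains at least three quarters of them. On that block, $\widehat{\mathbf C}(x)$ is the center of this ball and $\widehat S(x)$ is its radius plus $b$. The residual of a test point is $d_i=\|Y_i-\widehat{\mathbf C}(X_i)\|$. If some block has no training point, or has $\widehat S=0$, no test point is flagged.

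### 2.3. Strips and their local quantities

Let $Q$ be a dyadic interval of length at least $\ell$. The *admissible widths* on $Q$ are $w\equiv\infty$ and the two sequences
$$w(x)=t_0\theta^j\,\widehat S(x)\qquad\text{and}\qquad w(x)=t_0\theta^j\max_Q\widehat S,\qquad j=0,1,2,\dots\tag{1}$$
A *strip* $w$ consists of a partition of $[0,1)$ into such intervals, called cells, and an admissible width on each cell. Let $n(w)$ be the number of cells. Among the test points, the algorithm counts
$$R(w)=\#\{i:d_i>w(X_i)\},\qquad H(w)=\#\{i:w(X_i)/\theta<d_i\le w(X_i)\}.$$
Thus $R$ counts the points outside the strip and $H$ counts those in its boundary layer.

### 2.4. Stopping criterion and output

The algorithm finds a strip $\widehat w$ that maximizes
$$qR(w)-\kappa\big(H(w)+n(w)\big).\tag{2}$$
If the maximum is at least $\kappa\log(1/\delta)$, it flags the test points outside $\widehat w$. Otherwise it flags none of them. The output is the union of the points flagged in the two halves.

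## 3. Properties of the Strip

### Control of errors

An *error* is a flagged inlier or an unflagged outlier. The errors of a competing strip on a test half are counted with the margin $\theta$:
$$\operatorname{Err}(w)=\#\{\text{inliers with }d_i>w(X_i)/\theta\}+\#\{\text{outliers with }d_i\le w(X_i)\}.$$

**THEOREM 3.1.** *Assume the model of Section 2.1. With probability at least $1-\delta-Ce^{-c\log^2N}$, where $C,c>0$ are absolute constants, the following hold.*

*(a) At most a fraction $q$ of the flagged points are inliers.*

*(b) In each half, the number of errors is at most*
$$\frac{2\kappa}q\,\min_w\big\{\operatorname{Err}(w)+n(w)+\log(1/\delta)\big\}.\tag{3}$$

We prove this in Appendix B. The minimum in (3) is taken after the labels are revealed. Each cell costs a constant, however small the cell is.

### The detection boundary of an arbitrary weight

For the remaining results on detection, let $\varepsilon(x)\equiv\varepsilon\in(0,1/10]$ and let $Z$ be independent of $X$. The *risk* of a rule is
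$$\mathcal R=\frac{E(\text{number of errors})}{N\varepsilon}.$$
Flagging nothing has risk $1$. We say that the outliers *exceed* a function $W$ if every outlier satisfies $\|Y-\mathbf C(X)\|\ge W(X)$. From now on $C$ and $c$ may depend on $B,\Lambda_0,\theta,q,\delta$ and $D$.

Let $m_I$ be the smallest median of $S$ on $I$, and let $\overline S=m_I$ on each block $I$. Fix a dyadic partition $\mathcal P$ whose cells are unions of blocks. For $Q\in\mathcal P$, choose $u_Q$ with
$$P\big(S(X)\|Z\|>u_Q\overline S(X)\mid X\in Q\big)=2\varepsilon,$$
and put $u(x)=u_Q$ on $Q$. A *rearrangement* of $S$ is a weight $S'$ with the same block medians, such that $S'/\overline S$ and $S/\overline S$ have the same distribution on each cell.

**THEOREM 3.2.** *Assume (A1)–(A4).*

*(a) If the outliers exceed $Mu\cdot(\overline S+b)$, where $M\ge1$, then the algorithm satisfies*
$$\mathcal R\le C\Big(M^{-c}+\frac{\#\mathcal P}{N\varepsilon}\Big).$$

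*(b) Let $\mathbf C=0$. There is a law of outliers exceeding $u\overline S$ for which every rule has worst-case risk at least $1$ over the rearrangements with $\|\log S'\|_*\le C_0B$. Here $C_0\ge1$ is an absolute constant.*

When the algorithm is run with $C_0B$ in place of $B$, part (a) holds for all the rearrangements in (b). So if $b=O(\overline S)$ and $\#\mathcal P=o(N\varepsilon)$, then $u\overline S$ is the minimax boundary for this family, up to constants. The algorithm attains it without knowing $\mathcal P$.

### Two extreme cases

For tame weights and light tails, not knowing the null costs an arbitrarily small factor in outlier size.

**THEOREM 3.3.** *Assume (A1)–(A4). Fix a weight $S$ that is continuous at almost every point. Fix an unbounded $Z$ such that $P(\|Z\|>\lambda u)/P(\|Z\|>u)\to0$ as $u\to\infty$, for every $\lambda>1$. Choose $u_\varepsilon$ with $P(\|Z\|>u_\varepsilon)=2\varepsilon$.*

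*(a) Let $\varepsilon\to0$ and $N\varepsilon\to\infty$, with $b$ bounded. If the outliers exceed $\theta^6u_\varepsilon S$, then the algorithm has $\mathcal R\to0$.*

*(b) For some law of outliers exceeding $u_\varepsilon S$, every rule has $\mathcal R\ge1$, even if it knows the whole distribution.*

Over a Muckenhoupt class the boundary is a power of $1/\varepsilon$. For $K>1$, let $r=r(p,K)>1$ solve
$$K=\mathcal K(r):=\frac r{r-1}\Big(\frac r{r+s}\Big)^{1/s}.\tag{4}$$
The solution is unique, since $\mathcal K$ decreases strictly from $\infty$ to $1$.

**THEOREM 3.4.** *Assume (A2)–(A4) and $E\|Z\|^r<\infty$.*

*(a) Let $S\in A_p(K)$, $B\ge2K$ and $b\le m_{[0,1)}$. If the outliers exceed $M\varepsilon^{-1/r}S$, where $M\ge1$, then the algorithm satisfies*
$$\mathcal R\le C\Big(M^{-c}+\frac1{N\varepsilon}\Big).$$
*Here $C$ also depends on $p$, $K$ and $E\|Z\|^r$.*

*(b) Every rule has worst-case risk at least $1$ over $S\in A_p(K)$ and outliers exceeding $(3\varepsilon)^{-1/r}S$. This holds even if $\mathbf C=0$ and the law of $Z$ is known.*

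One algorithm therefore attains the optimal exponent for all $p$ and all $1<K\le B/2$ for which the noise has $r$ moments. The upper bounds of Theorems 3.2–3.4 are proved in Appendix C and the lower bounds in Appendix D.

### On the necessity of the Muckenhoupt condition

Write $F_I(t)=P(S(X)\|Z\|>t)$, with $X$ uniform on $I$. The calibration rests on the inequality
$$F_I(\Lambda t)\le\tfrac12F_I(t)\qquad\text{for all intervals }I\text{ and all }t\ge m_I.\tag{5}$$
Call $S$ *$C_1$-doubling* if its integrals over adjacent intervals of equal length have ratio at most $C_1$. Every $A_p$ weight is doubling.

**PROPOSITION 3.1.** *Let $Z$ be independent of $X$ and satisfy (A2).*

*(a) Inequality (5) holds for some finite $\Lambda$ if and only if $\|\log S\|_*<\infty$.*

*(b) There is an absolute constant $C_1$ such that, for every $N$ and $t$, every rule has worst-case risk at least $1-12\varepsilon$ over $C_1$-doubling weights $S$ and outliers exceeding $tS$.*

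Part (a) is proved in Appendix A and part (b) in Appendix D.

### Complexity of the algorithm

**PROPOSITION 3.2.** *The algorithm runs in expected time $O(ND\log^2N)$, counting arithmetic operations, logarithms and rounding at unit cost.*

The proof is in Appendix E.

## 4. Examples

### 4.1. A power weight

Let $D=1$, let $Z$ be Gaussian and let $S(x)=|x-1/2|^\gamma$ for any real $\gamma$. Take $\varepsilon=N^{-\beta}$ with $0<\beta<1$. By Theorem 3.3, the boundary lies at $\sqrt{2\beta\log N}$ local standard deviations, up to a factor that can be made arbitrarily close to one. This is the familiar boundary for a known Gaussian null (Arias-Castro and Chen, 2017). Here the outliers may lie on both sides of the curve, and the algorithm is not told that the noise is Gaussian.

### 4.2. The class $A_2$

For $p=2$, equation (4) reads $K=r^2/(r^2-1)$, so the minimax boundary has order
$$\varepsilon^{-\sqrt{1-1/K}}.$$
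With Gaussian noise and known $S$, it has order $\sqrt{\log(1/\varepsilon)}$. Hence, for every $K>1$, no estimate of the local variance can restore the Gaussian boundary uniformly over the class.

## 5. Discussion

Three questions remain open.

**The original stopping rule:** MSC is greedy and ties the width of each cylinder to the length of its interval. Our construction separates these two quantities and optimizes over the whole tree. We do not know whether a greedy rule can satisfy (3).

**More general regression:** We used a random scalar design. The sharp exponent relies on a rearrangement theorem that is special to intervals. For covariates of higher dimension, such as pixel positions, we do not know the exponent.

**The constants:** We have not optimized $\kappa$ or $t_0$, and for thin layers they are too large for practical use. It would be useful to find the best constant in (5), and the smallest loss that an unknown $B$ must cause.

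## A. Tails under a Muckenhoupt Weight

The first part of the next lemma is a classical good-$\lambda$ argument (compare Strömberg, 1979).

**LEMMA A.1.** *Under (A1), on every interval $I$,*
$$|\{S>\Lambda_1t\}|\le\tfrac18|\{S>t\}|\quad(t\ge m_I),\qquad|\{S<t/\Lambda_1\}|\le\tfrac18|\{S<t\}|\quad(t\le m_I).\tag{6}$$
*Under (A1) and (A2), inequality (5) holds, even if the law of $Z$ depends on $x$.*

*Proof.* Let $t\ge m_I$. The set $E=\{x\in I:S>t\}$ has density at most $1/2$ in $I$. Bisect $I$ repeatedly and consider the maximal subintervals in which $E$ has density above $1/2$. Among their parents, keep the maximal ones. These intervals $J$ are disjoint and cover almost all of $E$, and $E$ has density in $(1/4,1/2]$ in each of them.

Since $\log S\le\log t$ on at least half of $J$, we have $\langle\log S\rangle_J\le\log t+2B$. Markov's inequality gives
$$|\{x\in J:S>e^{34B}t\}|\le|J|/32\le|E\cap J|/8 .$$
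Summing over $J$ proves the first inequality in (6). The same argument for $1/S$ proves the second.

To prove (5), put $G_x(u)=P(\|Z\|>u\mid x)$. If $S(x)\le t$, then (A2) gives $G_x(\Lambda t/S)\le\frac14G_x(t/S)$. If $t<S(x)\le\Lambda_1t$, then
$$G_x(\Lambda t/S)\le G_x(\Lambda_0)\le\tfrac18\le\tfrac14G_x(t/S).$$
The remaining points have relative measure at most $\frac18|\{S>t\}|/|I|\le\frac14F_I(t)$. Averaging over $x$ proves (5). ∎

*Proof of Proposition 3.1(a).* It remains to show that (5) implies $\|\log S\|_*<\infty$. Since $|\{S>t\}|\le2F_I(t)|I|$, iterating (5) gives
$$|\{x\in I:S>\Lambda^jm_I\}|\le2^{1-j}|I|.\tag{7}$$

Now let $t\le m_I$. By the rising sun lemma, almost all of $\{S<t\}$ is covered by disjoint intervals $J\subset I$ in which this set has density exactly $1/2$. On each of them $m_J\le t$, so (7) shows that $S\le\Lambda^3t$ on at least three quarters of $J$. Hence $|\{S<t\}|\le\frac23|\{S<2\Lambda^3t\}|$ on $I$.

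Both tails of $\log(S/m_I)$ thus decay exponentially, uniformly in $I$. This bounds the mean oscillation. ∎

## B. Proof of Theorem 3.1

### B.1. The local centers and scales

**LEMMA B.1.** *With probability at least $1-Ce^{-c\log^2N}$, where $C,c$ are absolute, a training half satisfies, for all $x$,*
$$\|\widehat{\mathbf C}(x)-\mathbf C(x)\|\le\widehat S(x),\qquad\frac{\overline S(x)}{2\Lambda^2}\le\widehat S(x)\le2\Lambda^7\overline S(x)+3b.\tag{8}$$

*Proof.* For a block $I$, let $P_I$ be the law of $Y$ given $X\in I$. Let $A_I$ be the ball of radius $\Lambda^7m_I+b$ centered at a fixed value of $\mathbf C$ on $I$.

Outside an event of the stated order, every block contains at least $c\log^2N$ training points. Given the block memberships, their responses are i.i.d. with law $P_I$. Apply Hoeffding's inequality to $A_I$. Also condition on each response and apply the Dvoretzky–Kiefer–Wolfowitz inequality to its distances from the others. By a union bound, we may assume that empirical and true masses differ by at most $0.02$ for $A_I$ and for every ball centered at a training response of the block.

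By (5), $P_I(A_I)\ge\frac45(1-2^{-7})>0.79$. So $A_I$ contains three quarters of the responses, and the fitted radius is at most its diameter. This gives the upper bound on $\widehat S$.

The fitted ball has $P_I$-mass at least $0.73$. With $X$ uniform on $I$, it therefore contains $\mathbf C(X)+S(X)Z$ with probability at least $0.53$. Fix $x\in I$. By (A4), the symmetric vector $S(X)Z$ lies in the ball of center $\widehat{\mathbf C}(x)-\mathbf C(x)$ and radius $\widehat S(x)$ with probability at least $0.53$. This ball must meet its reflection through the origin, which proves the first inequality in (8).

It follows that $F_I(2\widehat S)\le0.47$. On the other hand, (6) gives $F_I(m_I/\Lambda_1^2)\ge\frac12(1-2^{-7})>0.47$. Hence $2\widehat S\ge m_I/\Lambda^2$. ∎

We now condition on a training half that satisfies (8).

### B.2. The boundary layer

**LEMMA B.2.** *Consider a test inlier in a given block $I$, with residual $d$. For every number $w\ge t_0\widehat S$,*
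$$P(w/\theta<d\le w)\ge a\,P(d>w/\theta).$$

*Proof.* Put $T=S(X)\|Z\|$ and $t=(w-\widehat S)/\sqrt\theta$. The choice of $t_0$ and (8) give
$$t\ge w/\theta+\widehat S\ge m_I .$$

Suppose first that $X$ is uniform on $I$. By (5), $P(t<T\le\Lambda t)\ge\frac12P(T>t)$. By (A3), the density of $T$ at $u$, divided by $u^{D-1}$, is nonincreasing. So if $\sqrt\theta<\Lambda$, the interval $(t,\sqrt\theta t]$ carries at least the fraction $(\theta^{D/2}-1)/(\Lambda^D-1)$ of the mass of $(t,\Lambda t]$. If $\sqrt\theta\ge\Lambda$, it carries all of that mass.

For an inlier, the density of $X$ is proportional to $1-\varepsilon(x)\in[4/5,1]$. Therefore
$$P(t<T\le w-\widehat S)\ge aP(T>t).$$

Finally, $|d-T|\le\widehat S$. So $t<T\le w-\widehat S$ implies $w/\theta<d\le w$, while $d>w$ implies $T>w-\widehat S$. Consequently
$$P(w/\theta<d\le w)\ge\frac a{1-a}P(d>w),$$
which is the claim. ∎

### B.3. A bound for all strips at once

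Let $V(w)$ be the number of test inliers outside the strip $w$.

**LEMMA B.3.** *There is a random variable $\xi\ge0$, with $P(\xi>z)\le e^{-z}/4$ for $z\ge0$, such that every strip satisfies*
$$V(w)\le\kappa\big(H(w)+n(w)+\xi\big).\tag{9}$$

*Proof.* Condition also on the label and the block of each test point. The residuals remain independent. For a dyadic interval $Q$, let
$$M_Q=\max_w\Big\{\frac a4V_Q(w)-H^0_Q(w)\Big\}\ge0 .$$
The maximum is over the admissible widths on $Q$. Here $V_Q$ counts the inliers in $Q$ outside the width, and $H_Q^0$ counts those in its boundary layer.

Fix one of the sequences $w_0,w_1,\dots$ in (1) and put $w_{-1}=w_0/\theta$. Let $U_j$ count the inliers in $Q$ with $d_i>w_j(X_i)$, and reveal these exceedances in increasing order of $j$. By Lemma B.2, each of the $U_{j-1}$ remaining points falls in the next layer independently, with probability at least $a$. Hence
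$$E\big[e^{aU_j/4-(U_{j-1}-U_j)}\mid\text{past}\big]\le\big(e^{a/4}(1-a/2)\big)^{U_{j-1}}\le e^{-aU_{j-1}/4}.$$

The sequence $U_j$ is nonincreasing, and at each step it leaves a positive value with probability at least $a$. So for each $v\ge1$, the expected number of $j$ with $U_{j-1}=v$ is at most $1/a$. Widths with $U_{j-1}=0$ give the value $0$ in the definition of $M_Q$. Summing over both sequences, we obtain
$$Ee^{M_Q}\le1+\frac2a\sum_{v\ge1}e^{-av/4}\le\frac9{a^2}.$$

The variables $M_Q$ of disjoint intervals are independent, and there are at most $4^{J-1}$ dyadic partitions with $J$ cells. Thus
$$\Xi=\sum_{\mathcal P}\Big(\frac{a^2}{72}\Big)^{\#\mathcal P}\exp\Big(\sum_{Q\in\mathcal P}M_Q\Big)$$
has mean at most $\sum_{J\ge1}4^{J-1}8^{-J}=1/4$. Put $\xi=\max(0,\log\Xi)$. Markov's inequality gives its tail bound. Every strip satisfies
$$\frac a4V(w)-H(w)\le n(w)\log\frac{72}{a^2}+\xi,$$
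and (9) follows. ∎

### B.4. Conclusion

With the probability stated in the theorem, both halves satisfy (8) and $\xi\le\log(1/\delta)$. If $\widehat w$ is accepted, then (9) and the acceptance rule give $V(\widehat w)\le qR(\widehat w)$. Adding the two halves proves (a).

For (b), fix any strip $w$ and let $W(w)$ be the number of outliers inside it. Both $W(w)$ and $H(w)$ are at most $\operatorname{Err}(w)$.

Suppose that $\widehat w$ is accepted. By (9) and the maximality of (2),
$$V(\widehat w)\le q\big(R(\widehat w)-R(w)\big)+\kappa\big(H(w)+n(w)+\xi\big).$$
Moreover, $R(\widehat w)-R(w)\le V(\widehat w)-W(\widehat w)+W(w)$. Since $q\le1-q$, it follows that
$$q\big(V(\widehat w)+W(\widehat w)\big)\le qW(w)+\kappa\big(H(w)+n(w)+\xi\big).$$

Suppose instead that $\widehat w$ is not accepted. The number of errors is then at most $W(w)+R(w)$, and $qR(w)<\kappa(H(w)+n(w)+\log(1/\delta))$.

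In both cases, the number of errors is at most
$$\frac{2\kappa}q\Big(\operatorname{Err}(w)+n(w)+\max\{\xi,\log(1/\delta)\}\Big).\tag{10}$$
This proves (b). ∎

## C. Proofs of the Upper Bounds

Inequality (10) holds for every value of $\xi$, so we may take its expectation. Suppose that for every training half satisfying (8) there is a strip with at most $J$ cells, for which a test inlier is counted in $\operatorname{Err}$ with probability at most $p_{\rm in}$, and a test outlier with probability at most $p_{\rm out}$. The failure of (8) contributes $O(1)$ expected errors. Therefore
$$\mathcal R\le C\Big(\frac{p_{\rm in}}\varepsilon+p_{\rm out}+\frac J{N\varepsilon}\Big).\tag{11}$$

Given a number $A\ge1$ on a cell, we can choose an admissible width $t\widehat S$ with $t_0A\le t\le\theta t_0A$. By (8), a point of that cell can be counted in $\operatorname{Err}$ only if
$$S\|Z\|>A\overline S/2\quad\text{(for an inlier)},\qquad\|Y-\mathbf C\|\le CA(\overline S+b)\quad\text{(for an outlier)}.\tag{12}$$
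Bounded values of $M$ in Theorems 3.2 and 3.4 are covered by $w\equiv\infty$. We may thus assume that $M$ is large.

### C.1. Proof of Theorem 3.2(a)

On each block, $P(S\|Z\|>\overline S)\ge1/4>2\varepsilon$, so $u_Q\ge1$. Take $A=\sqrt M\,u_Q$ on $Q\in\mathcal P$. By (12), $p_{\rm out}=0$. Iterating (5) on each block, starting from the level $u_Qm_I$, gives $p_{\rm in}\le CM^{-c}\varepsilon$. Now apply (11). ∎

### C.2. Proof of Theorem 3.3(a)

Fix $\gamma>0$. Since $S$ is almost everywhere continuous, there is a fixed dyadic partition in which the cells with $\sup_QS\le\theta\inf_QS$ have total length at least $1-\gamma$. Take $w\equiv\infty$ on the other cells.

On a good cell, $\max_Q\widehat S=O(1)$ by (8), while $u_\varepsilon\to\infty$. So for large $N$ the second sequence in (1) contains a width between $\theta^3u_\varepsilon\sup_QS$ and $\theta^4u_\varepsilon\sup_QS$. We choose this width.

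The error of the center is $O(1)$ on these cells. An inlier counted in $\operatorname{Err}$ therefore has $\|Z\|>\theta u_\varepsilon$ for large $N$, which gives $p_{\rm in}=o(\varepsilon)$. An outlier in a good cell has residual at least $\theta^5u_\varepsilon\sup_QS-O(1)$, so it lies outside the strip. Thus $p_{\rm out}\le\gamma$. By (11), $\limsup\mathcal R\le C\gamma$, and $\gamma$ is arbitrary. ∎

### C.3. Proof of Theorem 3.4(a)

We need the weak reverse Hölder inequality at the critical exponent. Sharp estimates of this kind are in Reznikov (2013), and we include a short derivation. It uses the theorem of Korenovskii (1992): the nonincreasing rearrangement of a weight in $A_p(K)$ on an interval again belongs to $A_p(K)$.

**LEMMA C.1.** *If $S\in A_p(K)$, then $|\{x\in I:S>u\langle S\rangle_I\}|\le e\,u^{-r}|I|$ for all $u>0$.*

*Proof.* We may assume that $I=(0,1)$ and that $S$ is nonincreasing. For $x=e^{-y}$, put
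$$\alpha=\langle S\rangle_{(0,x)},\qquad z=\alpha^s\langle S^{-s}\rangle_{(0,x)}\in[1,K^s],\qquad v=S(x)/\alpha\in(0,1].$$
Differentiation in $y$ gives, almost everywhere,
$$(\log\alpha)'=1-v,\qquad z'=z\big(1+s(1-v)\big)-v^{-s}\le G(v),$$
where $G(v)=K^s(1+s(1-v))-v^{-s}$.

The function $G$ is concave, and by (4) it vanishes at $1-1/r$. Let $g$ be its slope there. Concavity gives $0<K^s-1=G(1)\le g/r$, and also
$$z'\le g\big(1/r-(\log\alpha)'\big).$$
Integrating from $0$ to $y$, we find
$$\log\frac{\alpha}{\langle S\rangle_I}\le\frac yr+\frac{K^s-1}g\le\frac{y+1}r .$$
Hence $S(x)\le\alpha\le(e/x)^{1/r}\langle S\rangle_I$, which proves the lemma. ∎

To prove the theorem, use a single cell and $A=\sqrt M\,\varepsilon^{-1/r}$. The $A_p$ condition gives $\langle S\rangle_I\le2^{p-1}Km_I$. Condition on $Z$ and apply Lemma C.1 on each block. By (12),
$$p_{\rm in}\le CA^{-r}E\|Z\|^r\le CM^{-r/2}\varepsilon .$$

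An outlier counted in $\operatorname{Err}$ must have $S(X)\le CM^{-1/2}(\overline S(X)+m_{[0,1)})$. Iterating the second inequality of (6), on the blocks and on $[0,1)$, gives $p_{\rm out}\le CM^{-c}$. Now apply (11). ∎

## D. Proofs of the Lower Bounds

### D.1. Reduction to a known mixture

Suppose that the observations are i.i.d., with known inlier law $P_0$ and outlier law $P_1$. The other observations carry no information about a given label, so every rule satisfies
$$\mathcal R\ge\frac1\varepsilon\int\min\{\varepsilon\,dP_1,(1-\varepsilon)\,dP_0\}.\tag{13}$$
If $P_1$ is $P_0$ conditioned on an event of probability $2\varepsilon$, the right side equals $1$. The event $\|Z\|>u_\varepsilon$ proves Theorem 3.3(b).

For the other lower bounds we use weights
$$S_\omega(x)=S_0(x)\,\varphi(\omega x/\ell),\qquad\omega=1,2,\dots$$
Here $\varphi$ is positive, $1$-periodic and almost everywhere continuous. It may be a different function on each cell of a finite partition. The outlier law either does not depend on $\omega$ or has the form
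$$Y=tS_\omega(X)Z^+,\qquad Z^+\sim\text{the law of }Z\text{ given }\|Z\|>1.\tag{14}$$

For almost every design, Weyl's theorem shows that the vectors $(\omega X_i/\ell\bmod1)_{i\le N}$ are equidistributed as $\omega$ varies. Given the design, the law of the responses and labels is a function of these phases. Since $Z$ has a density, this function is almost everywhere continuous in total variation.

Its average over $\omega\le\Omega$ therefore converges in total variation as $\Omega\to\infty$. In the limit, the phases are independent uniform variables. The limiting observations are i.i.d., and their bound (13) is a lower bound for the supremum of the risk over $\omega$.

### D.2. Proof of Theorem 3.2(b)

Let $g_Q(v)$, $0<v<1$, be the nonincreasing quantile function of $\log(S/\overline S)$ on $Q$, with $g_Q(1/2)=0$. Sum (6) over the blocks of $Q$. This shows that dividing either tail probability by $8$ moves the quantile by at most $34B$. With $\psi(v)=\log(v/(1-v))$, we obtain
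$$|g_Q(v)-g_Q(v')|\le CB\big(1+|\psi(v)-\psi(v')|\big).\tag{15}$$
All constants in this subsection are absolute.

Let $\Delta$ be a $1$-periodic symmetric triangular wave with range $[0,1]$ and $\Delta(0)=1/2$. Take $S_0=\overline S$, and $\varphi=\exp(g_Q\circ\Delta)$ on $Q$. Each block contains a whole number of periods, so $S_\omega$ is a rearrangement of $S$.

We next bound $\|\log S_\omega\|_*$. The only singularities of the periodic function $\psi\circ\Delta$ have the form $\pm\log|x-x_0|$, and none lies at an integer. So it has bounded mean oscillation. Its absolute value also has bounded averages over intervals with an integer endpoint. By (15), both properties hold for $g_Q\circ\Delta$, with the bound $CB$. The first property handles intervals inside one cell, and the second handles intervals that meet several cells. Hence $\|\log(S_\omega/\overline S)\|_*\le CB$.

Also $\|\log\overline S\|_*\le CB$. For intervals of length at least $\ell$, this follows from $\langle|\log S-\log m_I|\rangle_I\le B$ on each block. Shorter intervals meet at most two adjacent blocks, whose log-medians differ by at most $CB$. Thus $\|\log S_\omega\|_*\le C_0B$.

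In the limiting model, the event $\|Y\|>u(x)\overline S(x)$ has inlier probability $2\varepsilon$ at every $x$. Let the outlier law be the limiting inlier law conditioned on this event. Then (13) equals $1$. ∎

### D.3. Homogenized weights

Consider a finite binary tree of probability laws $\pi_v$ on $(0,\infty)$. The leaves are point masses, and every other law is a convex combination of its two children. Fix $0<\gamma<1$. Following the idea of Stolyarov and Zatitskiy (2021), we build a function $\varphi_v$ on $(0,1)$ with law $\pi_v$.

At a leaf, $\varphi_v$ is constant. Otherwise, cut $(0,1)$ into countably many *pieces*, each no longer than $\gamma$ times its distance from $\{0,1\}$. Split each piece into two *parts*, in the proportions of the convex combination. Place rescaled copies of the children's functions on these parts. Finally, let $\varphi$ be the periodic extension of the root function. It is continuous outside a countable set.

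An initial or final segment of $(0,1)$ cuts at most one piece. On such a segment, the law of $\varphi_v$ is therefore within $\gamma$ of $\pi_v$ in total variation. This gives the following property.

**(H)** *If an interval $I$ lies in no single period, the law of $\varphi$ on $I$ is within $\gamma$ of the root law. Otherwise, let $v$ be the node of the deepest copy containing $I$. Then either $v$ is a leaf, or the law on $I$ is within $\gamma$ of a convex combination of the children of $v$.*

Indeed, in the last case $I$ lies in no single part, so it meets each part in an initial or final segment. The same reasoning applies to periods.

### D.4. Proof of Theorem 3.4(b)

For a positive random variable $W$, put $\Phi(W)=EW\,(EW^{-s})^{1/s}$. Fix $r'>r$. We record three facts.

First, let $W$ equal $1$ with probability $1-\beta$, and otherwise have the Pareto tail $u^{-r'}$, $u\ge1$. Then
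$$\Phi(W)=\Big(1+\frac\beta{r'-1}\Big)\Big(1-\frac{\beta s}{r'+s}\Big)^{1/s}.$$
The logarithmic derivative in $\beta$ is $(r'-1+\beta)^{-1}-(r'+s-\beta s)^{-1}\ge0$. So $\Phi(W)\le\mathcal K(r')<K$ for all $\beta\in[0,1]$.

Second, truncation from above does not increase $\Phi$. For $W_T=\min(W,T)$, and almost every $T$,
$$\frac d{dT}\log\Phi(W_T)=P(W>T)\Big(\frac1{EW_T}-\frac{T^{-s-1}}{EW_T^{-s}}\Big)\ge0,$$
because $EW_T\le T$ and $EW_T^{-s}\ge T^{-s}$.

Third, rounding $W$ up to a power of $e^h$ multiplies $\Phi$ by at most $e^h$.

Put $t=(3\varepsilon)^{-1/r}$. Choose $r'$ so close to $r$ that $2\varepsilon t^{r'}\le1-\varepsilon$. Then choose an integer $k$ so large that $h=(\log t)/k$ satisfies $e^h\mathcal K(r')<K$.

Let $G$ be geometric, with $P(G\ge i)=e^{-r'hi}$. For a large integer $J$, let $\pi_j$ be the law of $e^{h\min(J,\,j+G)}$. For $j<J$, the law $\pi_j$ is a convex combination of $\pi_{j+1}$ and the point mass at $e^{hj}$. This defines a tree with root $\pi_0$.

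By scale invariance and the three facts, every convex combination of two siblings has $\Phi\le e^h\mathcal K(r')<K$. All values lie in $[1,e^{hJ}]$. So (H) gives $\varphi\in A_p(K)$ on the whole line when $\gamma$ is small enough. With $S_0\equiv1$, all the weights $S_\omega$ belong to $A_p(K)$.

Use the outliers (14), which exceed $tS_\omega$. The law of $Z^+$ is at most twice that of $Z$. Moreover,
$$\pi_0(\{e^{hj}\})\le t^{r'}\pi_0(\{te^{hj}\})\qquad(j\le J-k).$$
In the limiting model, the part of $P_1$ that comes from $j\le J-k$ is therefore at most $2t^{r'}P_0\le\frac{1-\varepsilon}\varepsilon P_0$. By (13), the worst-case risk is at least $P(G\le J-k)$. Let $J\to\infty$. ∎

Multiplying these weights by a constant also meets the condition $b\le m_{[0,1)}$ of part (a).

### D.5. Proof of Proposition 3.1(b)

We may assume that $\varepsilon<1/12$. By increasing $t$, we may also assume that it is a power of two and that $t\ge1+1/(4\varepsilon)$.

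Consider the martingale that moves from $m$ to $m/2$ with probability $2/3$ and to $2m$ with probability $1/3$, and is absorbed at $1$ and $t$. Started at $2^i$, it ends at $t$ with probability $\beta=(2^i-1)/(t-1)$. Successive values of $\beta$, for $i\ge1$, have ratio at most $3$. So we can choose $i$ with $4\varepsilon\le\beta\le12\varepsilon$.

Stop the martingale after a large number of steps. The conditional laws of its final value form a tree, in which the means of a parent and a child differ by a factor of two. Build $\varphi$ with $\gamma\le1/(100t)$.

We claim that $\varphi$ is doubling with an absolute constant. Let $I'$ be one half of an interval $I$, and consider the deepest copy containing $I$. If there is none, treat the line as a copy whose parts are the periods.

Suppose that $I'$ lies in one part of this copy. Then $I$ contains an endpoint of that part, so $I'$ is within distance $|I'|$ of the endpoint. Since $\gamma<1$, no piece of that part can contain $I'$. Hence the deepest copies containing $I$ and $I'$ are at most one generation apart. By (H), $\langle\varphi\rangle_I$ and $\langle\varphi\rangle_{I'}$ are comparable with absolute constants. This proves the claim.

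Take $S_0\equiv1$ and the outliers (14). As the number of steps grows, the law of $\varphi$ tends to $(1-\beta)\delta_1+\beta\delta_t$ in total variation. In the limit, $P_0$ is at least $\beta$ times the law of $(X,tZ)$. The part of $P_1$ that comes from $\varphi=1$ has mass $1-\beta$ and is at most twice that law. Since $2\varepsilon\le(1-\varepsilon)\beta$, inequality (13) gives the bound $1-\beta\ge1-12\varepsilon$. ∎

## E. Proof of Proposition 3.2

The expected number of pairs of training points that share a block is $O(N\log^2N)$. Their distances and the required order statistics therefore cost $O(ND\log^2N)$.

For each dyadic interval and each sequence in (1), sort the test points by the index of their layer. The quantity $qR-\kappa H$ changes only at an occupied layer or immediately after one, so a single scan finds the best width. This costs $O(N\log N)$ at each of the $O(\log N)$ levels.

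The objective (2) is additive over cells. One pass from the blocks to the root, comparing each interval with the best partitions of its two children, finds $\widehat w$. ∎

## References

Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. *Electron. J. Statist. 11*.

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist. 43*.

Bates, S., E. Candès, L. Lei, Y. Romano, and M. Sesia (2023). Testing for outliers with conformal p-values. *Ann. Statist. 51*.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B 57*.

Dixon, W. J. (1950). Analysis of extreme values. *Ann. Math. Statist. 21*.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist. 25*.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc. 99*.

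Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist. 48*.

Korenovskii, A. A. (1992). The exact continuation of a reverse Hölder inequality and Muckenhoupt's conditions. *Math. Notes 52*.

Lee, S. S. and P. A. Mykland (2008). Jumps in financial markets: a new nonparametric test and jump dynamics. *Rev. Financ. Stud. 21*.

Lerman, G., J. McQuown, A. Blais, B. D. Dynlacht, G. Chen, and B. Mishra (2007). Functional genomics via multiscale analysis: application to gene expression and ChIP-on-chip data. *Bioinformatics 23*.

Lerman, G., J. McQuown, and B. Mishra. Multiscale robust regression, multiscale influence analysis and application to edge detection. Manuscript.

Lovász, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms 4*.

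Reznikov, A. (2013). Sharp weak type estimates for weights in the class $A_{p_1,p_2}$. *Rev. Mat. Iberoam. 29*.

Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist. 50*.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc. 79*.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

Stolyarov, D. and P. Zatitskiy (2021). Sharp transference principle for BMO and $A_p$. *J. Funct. Anal. 281*.

Strömberg, J.-O. (1979). Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. *Indiana Univ. Math. J. 28*.

Vasyunin, V. (2004). The sharp constant in the reverse Hölder inequality for Muckenhoupt weights. *St. Petersburg Math. J. 15*.

Wu, X., L. Lu, Z. Wang, and C. Zou (2024). Conditional testing based on localized conformal p-values. arXiv:2409.16829.

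Zhao, Q., D. S. Small, and W. Su (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc. 114*.
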